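\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[small]{titlesec}
\usepackage{natbib,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hth}{\widehat{\theta}}

\begin{document}

\title{Sparse Linear Regression with $h$ Latent Factors\\ from $O((k+h^2)\log p)$ Samples}
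\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A few unobserved factors can make the covariates of a regression arbitrarily ill-conditioned. We study the estimation of a $k$-sparse regression vector from $p$ Gaussian covariates whose unknown covariance is a diagonal matrix plus a positive semi-definite matrix of rank $h$. The best known polynomial-time guarantee asks for $(k^2+h)\log p$ samples, against $k\log p$ for exhaustive search. Whether this gap is inherent when the factors are few has remained open. We show that it is not. For $h\le k$, one semidefinite program followed by a weighted Lasso attains the minimax prediction error $\sigma^2k\log p/n$ as soon as $n\gtrsim(k+h^2)\log p$. There is thus no computational gap for $h\lesssim\sqrt k$. Beyond that point, the exponent of $h$ cannot be lowered under the low-degree conjecture for negative-spike sparse PCA. The method also applies to covariances with a bounded number of outlying eigenvalues. There it reduces the sample size from $k^4\log p$ to $k^2\log p$, whose exponent is optimal under the same conjecture, and it reduces the error from $\sigma^2k^4\log p/n$ to the minimax rate. We assume nothing about the strength of the factors or the idiosyncratic variances, and we use no data other than the $n$ observations.
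\end{abstract}

\section{Introduction}

High-dimensional covariates often share a small number of hidden causes. Gene expression levels respond to unrecorded batch effects \citep{leek2007}, and macroeconomic series move with a few common indices \citep{stock2002}. The classical description of such data is the factor model, in which the covariance of the $p$ covariates is $\Sigma=D+L$, with $D$ diagonal and $L$ positive semi-definite of rank $h$. Suppose that a response depends linearly on $k$ of the covariates, with noise variance $\sigma^2$. From $n\gtrsim k\log p$ Gaussian observations, best subset selection attains prediction error of order $\sigma^2k\log p/n$ whatever $\Sigma$ may be, but it takes time $p^{O(k)}$. The Lasso is fast, but its guarantees rest on restricted eigenvalue or compatibility conditions \citep{bickel2009,buhlmann2011}, and a single strong factor can destroy them.

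One remedy is to estimate the factors by principal components and adjust for them \citep{kneip2011,fan2020}. The theory for this approach takes the factors to be strong and the entries of $D$ to be of comparable size. Another remedy is to penalize the $j$th coefficient in proportion to $\sqrt{D_{jj}}$. This needs neither assumption, but it needs $D$. Splitting a matrix into diagonal and low-rank parts is computationally hard in general \citep{tuncel2023}, and with $n\ll p$ we do not even know the matrix.

The best result without such assumptions is due to \citet{kelner2024}. They learn the penalty weights from the data and obtain error $\sigma^2(k^2+h)\log p/n$ from $n\gtrsim(k^2+h)\log p$ samples. They also treat covariances whose spectrum has condition number $\kappa$ after $d$ eigenvalues are removed from each end; in that case $k^2+h$ is replaced by $\kappa k^4+k^2d$. They point out that their bound is quadratic in $k$ even for constant $h$, and ask whether the gap to best subset selection is inherent. As evidence, they show that $k^{2-o(1)}$ samples are needed under a low-degree conjecture; see also \citet{buhai2024}. That lower bound, however, uses $h=k$ factors and concerns only constant accuracy. It leaves three questions unanswered. How many samples does an efficient method need when $h\ll k$? Must the error carry an extra factor of $k$ even when samples are plentiful? For outlying eigenvalues, is the right exponent two or four?

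In this work, we answer all three questions. Table~\ref{tab:compare} summarizes the results. For $h\le k$ factors, $O\{(h^2+k/\epsilon)\log p\}$ samples suffice to reach error $\epsilon\sigma^2$ in polynomial time. The second term is the information-theoretic requirement, and the first matches the conditional lower bound. For a bounded number of outlying eigenvalues, the same is true with $k^2$ in place of $h^2$. In both cases efficiency costs a minimum sample size and nothing in the rate.

\begin{table}[t]
\centering
\small
\caption{Polynomial-time guarantees with $\Sigma$ unknown, up to absolute constants and at a fixed confidence level.}
\label{tab:compare}
\medskip
\begin{tabular}{llll}
\toprule
Covariance & Source & Sample size & Error $\times\, n/\sigma^2$\\
\midrule
$h$ factors & \citet{kelner2024} & $(k^2+h)\log p$ & $(k^2+h)\log p$\\
 & This paper & $\{k+h+(k\wedge h)^2\}\log p$ & $k\log p+h$\\
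\midrule
$d$ outliers & \citet{kelner2024} & $(\kappa k^4+k^2d)\log p$ & $(\kappa k^4+k^2d)\log p$\\
 & This paper & $(\kappa k^2+kd)\log p$ & $\kappa k\log p+kd$\\
\bottomrule
\end{tabular}
\end{table}

Our estimator is the weighted Lasso
\begin{equation}\label{eq:lasso}
\hth\in\argmin_{\theta\in\R^p}\ \frac1{2n}\|y-X\theta\|_2^2+\lambda\sum_{j=1}^p\sqrt{t_j}\,|\theta_j|.
\end{equation}
The weights face two opposing demands. They must be large enough to dominate the columns of $X$ once a low-dimensional subspace of $\R^n$ has been removed, and small enough that the rescaled design is well conditioned on sparse vectors. We express both demands through constraints that are jointly convex in $t$ and in a relaxation of the subspace. Any feasible point will do, and neither $D$ nor $L$ has to be identified.

Certifying good conditioning at sparsity $s$ takes about $s^2\log p$ samples. The main observation for factor models is that $s=h+1$ is enough, however large $k$ is. A certificate at this level forces $t_j\lesssim D_{jj}$ for all but $h$ indices. The certificate itself then controls those $h$ coordinates, and the idiosyncratic variances control the others.

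\subsection{Related Work}

Sparse regression with an arbitrary fixed design has a gap between efficient and optimal sparse estimators \citep{zhang2014}. For ill-conditioned Gaussian designs, efficient methods exploit additional structure. \citet{kelner2021} assume a known dependency graph of small treewidth. \citet{chandrasekaran2025} allow any covariance but take the support to be random. \citet{kelner2023} introduced the model with outlying eigenvalues; their method needs $\Sigma$ as input, and its bound contains a term $k^{O(k)}d$. The idea of repairing the Lasso by learned weights in our two models belongs to \citet{kelner2024}. Their iterative scaling enforces a restricted eigenvalue bound in the supremum norm, and converting it to an $\ell_1$ bound loses a factor of $k$ in the error.

Several of our tools come from other problems. The conditioning constraint is a weighted form of the dual of the sparse PCA relaxation \citep{daspremont2007,berthet2013}. The relaxation of the subspace is the one used by \citet{varadarajan2007} to approximate radii of point sets. Small eigenvalues are handled with a ridge version of the coherence-reducing reweighting of \citet{cohen2015}. To pass from in-sample to out-of-sample error, we combine the maximum-volume principle \citep{gu1996} with covariance splitting \citep{zhou2021,kelner2023}. Finally, the split of the noise into a low-dimensional part and a part dominated by the penalty is used for graph penalties by \citet{hutter2016} and \citet{wang2022}. There the subspace is the known kernel of an incidence matrix, whereas here it has to be found.

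\subsection{Organization of This Paper}

Section~\ref{sec:pre} fixes notation and the class of covariances. Section~\ref{sec:method} defines the weights and states the statistical guarantees. Section~\ref{sec:comp} treats running time and optimality, and Section~\ref{sec:disc} lists what remains open. All proofs are in the Supplementary Material.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $a\wedge b=\min\{a,b\}$. The letters $C$ and $c$ denote positive absolute constants whose values may change. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite. For $J\subset\{1,\dots,p\}$, the vector $v_J$ agrees with $v$ on $J$ and vanishes elsewhere, and $A_{JJ}$ is the principal submatrix of $A$ on $J$. The design $X\in\R^{n\times p}$ has columns $X_1,\dots,X_p$, and $\hS=X^TX/n$. For $t\in(0,\infty)^p$, define
\[
\|v\|_\Sigma^2=v^T\Sigma v,\quad \|v\|_n^2=v^T\hS v,\quad
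\|v\|_{t,1}=\sum_j\sqrt{t_j}\,|v_j|,\quad \|v\|_{t,2}^2=\sum_jt_jv_j^2 .
\]
We fix a failure probability $\delta\in(0,1)$ and put $\Lambda=\log(8p/\delta)$.

\subsection{Problem Setup and the Class of Covariances}

The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is positive definite and unknown. We observe $X$ and
\[
y=X\theta^*+\xi,\qquad \xi\sim N(0,\sigma^2I_n),
\]
where $\sigma>0$, $\xi$ is independent of $X$, and the support $S$ of $\theta^*$ has at most $k$ elements, $k\ge1$. The error of an estimator is its excess prediction risk $\|\hth-\theta^*\|_\Sigma^2$.

\begin{condition}[Parameters $\alpha\ge1$ and integers $h,d\ge0$]\label{con:main}
There is a positive diagonal matrix $D$ such that $\Gamma=D^{-1/2}\Sigma D^{-1/2}$ has at most $h$ eigenvalues larger than $\alpha$ and at most $d$ eigenvalues smaller than $1$.
\end{condition}

The matrix $D$ is unknown, and the exceptional eigenvalues are unrestricted. Our method is tuned with $(k,\alpha,h,d,\sigma)$, as is that of \citet{kelner2024}. Both of their models are special cases.

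\begin{example}[Latent factors]\label{ex:factor}
If $\Sigma=D+L$ with $L\succeq0$ and $\rank L\le h$, then Condition~\ref{con:main} holds with $(\alpha,h,d)=(1,h,0)$. More generally, it holds with $(\alpha,h,0)$ if $D\preceq\Sigma\preceq\alpha D+L$, which allows correlated idiosyncratic terms. \citet{kelner2024} call such matrices $(\alpha,h)$-rescalable.
\end{example}

\begin{example}[Outlying eigenvalues]\label{ex:outlier}
Let $\nu_1\le\dots\le\nu_p$ be the eigenvalues of $\Sigma$, let $1\le d<p/2$, and put $\kappa=\nu_{p-d}/\nu_{d+1}$. Then Condition~\ref{con:main} holds with $D=\nu_{d+1}I_p$ and parameters $(\kappa,d,d)$.
\end{example}

\section{Methodology}\label{sec:method}

The weights in \eqref{eq:lasso} are taken from a solution of the following feasibility problem.

\begin{definition}[Certificate]\label{def:cert}
Let $r,s\ge1$ be integers and $\beta\ge1$. An $(r,s,\beta)$-certificate for $X$ consists of a vector $t\in(0,\infty)^p$ and symmetric matrices $P\in\R^{n\times n}$ and $E\in\R^{p\times p}$ such that
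\begin{align}
&0\preceq P\preceq I_n,\qquad \tr P\le r,\tag{C1}\label{C1}\\
&X_j^T(I_n-P)X_j/n\le\beta t_j\quad\text{for all }j,\tag{C2}\label{C2}\\
&\hS+E\succeq\diag(t),\qquad |E_{ij}|\le\frac{\sqrt{t_it_j}}{128s}\quad\text{for all }i,j.\tag{C3}\label{C3}
\end{align}
\end{definition}

The matrix $P$ stands in for the projection onto the realized factors. Constraint \eqref{C2} bounds the weights from below by what remains of each column. Constraint \eqref{C3} bounds them from above, because it implies
\begin{equation}\label{eq:RE}
\|v\|_n^2\ge\|v\|_{t,2}^2-\frac{\|v\|_{t,1}^2}{128s}\qquad\text{for all }v\in\R^p .
\end{equation}
The tolerance on $E$ is measured in the unknown units $t$. Since the geometric mean is concave, the set of certificates is still convex.

The estimator has two steps. First choose any certificate, by a rule that depends only on $X$. Then compute $\hth$ from \eqref{eq:lasso} with
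\begin{equation}\label{eq:lambda}
\lambda=\sigma\sqrt{32\beta\Lambda/n}.
\end{equation}

\subsection{Statistical Guarantees}

We use a weighted form of the usual compatibility condition.

\begin{definition}[Compatibility]\label{def:compat}
A vector $t\in(0,\infty)^p$ is $K$-compatible if $\|v_S\|_{t,1}\le\sqrt K\,\|v\|_n$ for every $v$ with $\|v\|_{t,1}\le4\|v_S\|_{t,1}$.
\end{definition}

By \eqref{eq:RE}, the weights of a certificate with $s=k$ are $2k$-compatible; see Lemma~\ref{lem:small}.

\subsubsection{Deterministic Results}

\begin{theorem}\label{thm:det}
Let $t$ be $K$-compatible, let $P$ be a symmetric $n\times n$ matrix, and put $\rho=\|P\xi\|_2/\sqrt n$. Suppose that $\lambda>0$ satisfies $|\xi^T(I_n-P)X_j|/n\le\lambda\sqrt{t_j}/4$ for all $j$. Then every solution of \eqref{eq:lasso} obeys
\[
\|\hth-\theta^*\|_n^2+\lambda\|\hth-\theta^*\|_{t,1}\le8\rho^2+36K\lambda^2 .
\]
\end{theorem}

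For a certificate, $\rho^2$ has mean at most $\sigma^2r/n$, which is the cost of fitting $r$ free parameters. The second term is the usual cost of the Lasso.

\subsubsection{Probabilistic Results}

Two things remain to be shown. The first is that a certificate, which is fitted to the sample, says something about the population. The matrix $P$ has of order $n^2$ free entries, so a union bound over $P$ is of no use. We show instead that $P$ can always be replaced by fewer than $4r$ of the covariates. The resulting statement does not involve Condition~\ref{con:main}.

\begin{proposition}\label{prop:transfer}
Let $\Sigma$ be any positive definite matrix and let $n\ge256r\Lambda$. There is an event $\cE$, determined by $X$ and of probability at least $1-\delta/8$, on which the following hold.
\begin{itemize}
\item[(i)] $\frac12\|v\|_\Sigma\le\|v\|_n\le\frac32\|v\|_\Sigma$ for every $v$ with at most $4r$ nonzero entries.
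\item[(ii)] For every pair $(P,t)$ satisfying \eqref{C1} and \eqref{C2}, and every $v\in\R^p$,
\begin{equation}\label{eq:transfer}
\|v\|_\Sigma\le\max\Bigl\{4\|v\|_n,\ 32\sqrt{\beta\Lambda/n}\,\|v\|_{t,1}\Bigr\}.
\end{equation}
\end{itemize}
\end{proposition}

Thus a certificate with $s=k$ yields a valid risk bound for any Gaussian design on which it is found; see Lemma~\ref{lem:risk}. The second point is that certificates exist.

\begin{proposition}\label{prop:exist}
Assume Condition~\ref{con:main}. Let $s\ge1$ be an integer, and set
\begin{equation}\label{eq:tuning}
r=h+2048\,sd+1,\qquad \beta=32\alpha .
\end{equation}
If $n\ge C(\alpha s^2\Lambda+r)$, then an $(r,s,\beta)$-certificate exists with probability at least $1-\delta/4$.
\end{proposition}

Taking $s=k$ gives our first main result.

\begin{theorem}\label{thm:general}
Assume Condition~\ref{con:main}, and use \eqref{eq:lambda} and \eqref{eq:tuning} with $s=k$. If $n\ge C(\alpha k^2+h+kd)\Lambda$, then with probability at least $1-\delta$ a certificate exists and
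\[
\|\hth-\theta^*\|_\Sigma^2\le C\sigma^2\,\frac{\alpha k\Lambda+h+kd}{n}.
\]
\end{theorem}

For $(\alpha,h)$-rescalable matrices, the sample size here is the same as in \citet[Theorem~1.4]{kelner2024}, while the numerator of the error drops from $(\alpha k^2+h)\Lambda$ to $\alpha k\Lambda+h$.

\subsection{Fewer Factors than Nonzero Coefficients}

When $n\ll k^2$, Proposition~\ref{prop:exist} no longer supplies a certificate at sparsity $k$. If $d=0$, a much weaker certificate is already compatible.

\begin{proposition}\label{prop:few}
Assume Condition~\ref{con:main} with $d=0$ and $h<k$. Let $r=s=h+1$, $\beta=32\alpha$ and $n\ge C\alpha^2k\Lambda$. On the event $\cE$, the weights of every $(r,s,\beta)$-certificate satisfy $t_j\le3\alpha D_{jj}$ for all but at most $h$ indices, and they are $192\alpha k$-compatible.
\end{proposition}

This leads to our second main result.

\begin{theorem}\label{thm:few}
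Assume Condition~\ref{con:main} with $d=0$ and $h<k$, and use \eqref{eq:lambda} and \eqref{eq:tuning} with $s=h+1$. If $n\ge C(\alpha^2k+\alpha h^2)\Lambda$, then with probability at least $1-\delta$ a certificate exists and
\[
\|\hth-\theta^*\|_\Sigma^2\le C\alpha^2\sigma^2\,\frac{k\Lambda}{n}.
\]
\end{theorem}

For Example~\ref{ex:factor} with $\alpha=1$, apply Theorem~\ref{thm:few} if $h<k$ and Theorem~\ref{thm:general} otherwise. For Example~\ref{ex:outlier}, apply Theorem~\ref{thm:general}. This gives the entries of Table~\ref{tab:compare}.

\begin{corollary}\label{cor:main}
Each of the following bounds holds with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] If $\Sigma=D+L$ as in Example~\ref{ex:factor} and $n\ge C\{k+h+(k\wedge h)^2\}\Lambda$, then
\[
\|\hth-\theta^*\|_\Sigma^2\le C\sigma^2(k\Lambda+h)/n .
\]
\item[(ii)] If $\Sigma$ is as in Example~\ref{ex:outlier} and $n\ge C(\kappa k^2+kd)\Lambda$, then
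\[
\|\hth-\theta^*\|_\Sigma^2\le C\sigma^2(\kappa k\Lambda+kd)/n .
\]
\end{itemize}
\end{corollary}

\section{Computation}\label{sec:comp}

The second step of the estimator is an ordinary Lasso on rescaled columns. The first is a semidefinite program, and we verify that its feasible set has a large enough interior. With $\Gamma$ as in Condition~\ref{con:main}, let
\[
\chi=\max\{1,\lambda_{\max}(\Gamma)\}/\min\{1,\lambda_{\min}(\Gamma)\}.
\]

\begin{proposition}\label{prop:time}
Under the assumptions of Theorem~\ref{thm:general} or Theorem~\ref{thm:few}, and on the event of probability at least $1-\delta$ constructed in its proof, the ellipsoid method finds a certificate in $\mathrm{poly}(n,p,\log\chi)$ arithmetic operations.
\end{proposition}

The conditioning therefore affects only the running time, and only through its logarithm. The algorithm of \citet{kelner2024} has the same kind of dependence.

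\subsection{Optimality of the Sample Sizes}

The identity covariance belongs to both models, and for it every estimator has worst-case error at least of order $\sigma^2k\log(p/k)/n$ \citep{verzelen2012}. Let $p\ge k^2$ and let $\delta$ be fixed. Then the rate in Corollary~\ref{cor:main}(i) is minimax optimal for $h\le k\log p$, and the rate in (ii) is minimax optimal for bounded $\kappa$ and $d\le\log p$.

The quadratic terms in the sample sizes come from \emph{negative-spike sparse PCA}. In this problem, one must decide whether a sample in $\R^{p+1}$ comes from $N(0,I)$ or from $N(0,I-bww^T)$. The unknown vector $w$ has $\ell\ge2$ nonzero entries, each equal to $\pm\ell^{-1/2}$, and we take $\ell/(\ell+1)\le b<1$. \citet{kelner2024} and \citet{buhai2024} give low-degree evidence that polynomial-time tests need $\ell^{2-o(1)}$ samples. In particular, by \citet[Theorem~1.7]{kelner2024}, their low-degree conjecture implies the following for every fixed $c>0$: no polynomial-time algorithm attains error $\sigma^2/10$ with probability $1-o(1)$ from $O(\ell^{2-c}\log p)$ samples on all models with $\ell$ factors and sparsity $\ell$. The next reduction is theirs. We restate it to make explicit that the hard instances lie in both of our models.

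\begin{proposition}\label{prop:lower}
Consider the covariances that follow the factor model with at most $\ell$ factors and also have all eigenvalues but one equal to $1$. Suppose that an algorithm, given $\sigma$ and $n$ samples, attains error at most $\sigma^2/10$ with probability $1-\delta$ for all such covariances and all $\ell$-sparse $\theta^*$. Then $p+1$ calls to it solve negative-spike sparse PCA from $n+O(\Lambda)$ samples, with error probability at most $2\delta$ under each hypothesis.
\end{proposition}

Now fix a target error $\epsilon\sigma^2$ with $\epsilon\le1/10$. By Corollary~\ref{cor:main}, it can be reached in polynomial time from
\[
O\{(h^2+k/\epsilon)\log p\}\ \text{ samples for $h\le k$ factors},
\]
and from $O\{(k^2+k/\epsilon)\log p\}$ samples for bounded $d$ and $\kappa$. The term $k\log p/\epsilon$ is necessary for every estimator. Proposition~\ref{prop:lower}, with $\ell=h$ and $\ell=k$ respectively, shows that neither exponent $2$ can be lowered without a subquadratic test for negative-spike sparse PCA.

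\section{Discussion}\label{sec:disc}

For $h\le k$, the computational cost of latent factors in sparse regression is governed by the number of factors and not by the sparsity. It is an additive $h^2$ in the sample size, which is negligible when $h\lesssim\sqrt k$. Our upper bounds are unconditional. The optimality of the quadratic terms concerns the exponent only, and rests on the conjectured hardness of negative-spike sparse PCA.

Some questions remain. We do not know whether the terms $h$ and $kd$ in Theorem~\ref{thm:general} are needed by efficient methods when they dominate, or whether $\alpha^2$ can be replaced by $\alpha$ in Theorem~\ref{thm:few}. The general theorem of \citet{kelner2024} also allows matrices for which the lower bound by $D$ holds only on a cone of nearly sparse vectors. We cover such matrices only when they satisfy Condition~\ref{con:main}. Finally, we have not optimized the constants, and a faster solver for the certificate would be needed at large scale.

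\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\section*{Supplementary Material}

Section~\ref{sec:proofs3} proves the statistical results, and Section~\ref{sec:proofs4} proves the computational ones.

\section{Proofs for Section~\ref{sec:method}}\label{sec:proofs3}

\subsection{Technical Lemmas}

We rely on three standard facts. In the first two, $G$ is an $n\times q$ matrix of independent standard normal entries and $\tau>0$.
\begin{itemize}
\item[(F1)] If $q\le n$, then with probability at least $1-2e^{-\tau^2/2}$ all singular values of $G$ lie within $\sqrt q+\tau$ of $\sqrt n$ \citep{davidson2001}.
\item[(F2)] Let $T$ be a nonempty closed subset of the unit sphere of $\R^q$, and let $w(T)=\EE\sup_{u\in T}g^Tu$ with $g\sim N(0,I_q)$. With probability at least $1-e^{-\tau^2/2}$, we have $\min_{u\in T}\|Gu\|_2\ge\sqrt{n-1}-w(T)-\tau$ \citep{gordon1988}.
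\item[(F3)] Let $(U,V)$ be a centered Gaussian pair with $\mathrm{var}(U)\,\mathrm{var}(V)\le a^2$, and let $0<\tau\le a$. The average of $m$ independent copies of $UV$ is within $\tau$ of its mean with probability at least $1-2\exp(-cm\tau^2/a^2)$. This is Bernstein's inequality \citep[Chapter~2]{vershynin2018}.
\end{itemize}

\begin{lemma}\label{lem:small}
Suppose that $(t,E)$ satisfies \eqref{C3} and $|J|\le s$. If $\|v\|_{t,1}\le8\|v_J\|_{t,1}$, then $\|v_J\|_{t,1}\le\sqrt{2s}\,\|v\|_n$.
\end{lemma}

\begin{proof}
The entrywise bound in \eqref{C3} gives $|v^TEv|\le\|v\|_{t,1}^2/(128s)$, and hence \eqref{eq:RE}. By the Cauchy--Schwarz inequality, $\|v\|_{t,2}^2\ge\|v_J\|_{t,1}^2/s$. Therefore
\[
\|v\|_n^2\ge\Bigl(\frac1s-\frac{64}{128s}\Bigr)\|v_J\|_{t,1}^2=\frac{\|v_J\|_{t,1}^2}{2s}.\qedhere
\]
\end{proof}

The next lemma rescales a few coordinates so that the directions of small variance become spread out. It is a ridge version of the reweighting lemma of \citet{cohen2015}.

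\begin{lemma}\label{lem:flat}
Assume Condition~\ref{con:main}. Let $\eta\in(0,1)$ and $\mu=1\wedge\lambda_{\min}(\Gamma)$. There are a diagonal matrix $D_0\succeq(\eta\mu/2)D$ and positive semi-definite matrices $\Gamma_1,\Gamma_2,\Gamma_3$ such that
\[
D_0^{-1/2}\Sigma D_0^{-1/2}=\Gamma_1+\Gamma_2+\Gamma_3,
\]
where
\[
\Gamma_1\preceq I,\qquad \max_{i,j}|(\Gamma_1-I)_{ij}|\le\eta,\qquad \Gamma_2\preceq2\alpha I,\qquad \rank\Gamma_3\le h+d/\eta .
\]
\end{lemma}

\begin{proof}
We first construct a diagonal matrix $W$ and a matrix $0\preceq H\preceq I$ such that
\begin{equation}\label{eq:WH}
\eta\mu\le W_{jj}\le1,\qquad H_{jj}\le\eta,\qquad |\{j:W_{jj}<1\}|\le d/\eta,
\end{equation}
and
\begin{equation}\label{eq:WH2}
W^{1/2}(I-H)W^{1/2}\preceq2\Gamma .
\end{equation}
If $\Gamma\succeq I$, take $W=I$ and $H=0$. Otherwise, let the columns of $A$ be orthonormal eigenvectors for the eigenvalues of $\Gamma$ below $1$. There are at most $d$ of them, and we have $\Gamma\succeq I-AA^T$ and $\Gamma\succeq\mu I$. For $z\in[0,\infty)^p$, let $W(z)=\diag(e^{-z_1},\dots,e^{-z_p})$ and
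\[
f(z)=\log\det\{\mu I+A^TW(z)A\}+\eta\sum_jz_j .
\]
The first term is bounded below, so $f$ attains its minimum at some $z$. At this point, put $W=W(z)$ and
\[
H=W^{1/2}A(\mu I+A^TWA)^{-1}A^TW^{1/2}.
\]
Then $0\preceq H\preceq I$, $\tr H\le d$, and $\partial f/\partial z_j=\eta-H_{jj}$. Optimality gives $H_{jj}\le\eta$ for all $j$, with equality whenever $W_{jj}<1$. The trace bound allows at most $d/\eta$ such indices. For each of them, $\eta=H_{jj}\le W_{jj}/\mu$, because the rows of $A$ have norm at most $1$. This proves \eqref{eq:WH}.

By the formula for the minimum of a ridge regression, and then by choosing $u=A^Tv$,
\begin{align*}
v^TW^{1/2}(I-H)W^{1/2}v&=\min_u\bigl\{\|W^{1/2}(v-Au)\|_2^2+\mu\|u\|_2^2\bigr\}\\
&\le v^T(I-AA^T)v+\mu\|v\|_2^2\le2v^T\Gamma v .
\end{align*}
This proves \eqref{eq:WH2}.

Now set $D_0=DW/2$, $\Gamma_1=I-H$, and $\Gamma_0=D_0^{-1/2}\Sigma D_0^{-1/2}=2W^{-1/2}\Gamma W^{-1/2}$. Since $H\succeq0$, we have $|H_{ij}|\le(H_{ii}H_{jj})^{1/2}\le\eta$. By \eqref{eq:WH2}, $0\preceq\Gamma_0-\Gamma_1\preceq\Gamma_0$.

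Consider the vectors that vanish on $\{j:W_{jj}<1\}$ and are orthogonal to the eigenvectors of $\Gamma$ with eigenvalues above $\alpha$. They form a subspace of codimension at most $h+d/\eta$, on which $v^T\Gamma_0v=2v^T\Gamma v\le2\alpha\|v\|_2^2$. By the Courant--Fischer theorem, $\Gamma_0-\Gamma_1$ has at most $h+d/\eta$ eigenvalues above $2\alpha$. Let $\Gamma_3$ be the part of its spectral decomposition that belongs to these eigenvalues, and let $\Gamma_2$ be the rest.
\end{proof}

\subsection{Proof of Main Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $v=\hth-\theta^*$, $a=\|v_S\|_{t,1}$ and $b=\|v_{S^c}\|_{t,1}$. Writing $\xi=P\xi+(I_n-P)\xi$, we get
\[
\xi^TXv/n\le\rho\|v\|_n+\lambda(a+b)/4 .
\]
Comparing the objective \eqref{eq:lasso} at $\hth$ and at $\theta^*$ therefore gives
\[
\tfrac12\|v\|_n^2\le\rho\|v\|_n+\lambda(a+b)/4+\lambda(a-b).
\]
Since $\rho\|v\|_n\le\rho^2+\|v\|_n^2/4$, it follows that
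\begin{equation}\label{eq:basic}
\|v\|_n^2+3\lambda b\le4\rho^2+5\lambda a .
\end{equation}
If $b>3a$, then $3b-5a\ge a+b$, and \eqref{eq:basic} yields $\|v\|_n^2+\lambda(a+b)\le4\rho^2$. If $b\le3a$, compatibility gives $a\le\sqrt K\|v\|_n$, and \eqref{eq:basic} yields
\[
\|v\|_n^2+\lambda(a+b)\le4\rho^2+6\lambda\sqrt K\|v\|_n\le4\rho^2+\tfrac12\|v\|_n^2+18K\lambda^2 .
\]
The claim follows in both cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Write $X=G\Sigma^{1/2}$, where $G$ has independent standard normal entries. The assumption on $n$ implies $\sqrt{4r}\le\sqrt n/8$.

\emph{Step 1: sparse vectors.} For each $J$ of size $4r\wedge p$, the columns of $X$ in $J$, multiplied on the right by $\Sigma_{JJ}^{-1/2}$, form a standard Gaussian matrix. Apply (F1) to it with $\tau=\sqrt n/4$. By a union bound, (i) fails with probability at most $2p^{4r}e^{-n/32}$.

\emph{Step 2: a bound for each set of covariates.} Fix $B\subset\{1,\dots,p\}$ of size $(4r-1)\wedge p$. Let $Q$ be the orthogonal projection onto the span of $\{\Sigma^{1/2}e_i:i\in B\}$, and let
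\[
\omega_j(B)=\|(I-Q)\Sigma^{1/2}e_j\|_2 .
\]
This is the conditional standard deviation of the $j$th covariate given those in $B$. It is zero exactly when $j\in B$. Put $R=\sqrt{n/(128\Lambda)}$ and
\[
T_B=\Bigl\{\Sigma^{1/2}v:\ \|v\|_\Sigma=1,\ \sum_j\omega_j(B)|v_j|\le R\Bigr\}.
\]
For $\Sigma^{1/2}v\in T_B$ and $g\sim N(0,I_p)$,
\[
g^T\Sigma^{1/2}v\le\|Qg\|_2+R\max_{j\notin B}\frac{|g^T(I-Q)\Sigma^{1/2}e_j|}{\omega_j(B)},
\]
where an empty maximum is zero. Each ratio is the absolute value of a standard normal variable. Hence
\[
w(T_B)\le\sqrt{4r}+R\sqrt{2\log(2p)}\le\sqrt n/4 .
\]
Apply (F2) with $\tau=\sqrt n/4$, and note that $\sqrt{n-1}\ge3\sqrt n/4$. With probability at least $1-e^{-n/32}$, we obtain $\|v\|_n\ge1/4$ whenever $\Sigma^{1/2}v\in T_B$. By homogeneity,
\begin{equation}\label{eq:fixedB}
\|v\|_\Sigma\le\max\Bigl\{4\|v\|_n,\ R^{-1}\sum_j\omega_j(B)|v_j|\Bigr\}\qquad\text{for all }v\in\R^p .
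\end{equation}
Let $\cE$ be the event that (i) holds and that \eqref{eq:fixedB} holds for every such $B$. Its complement has probability at most $3p^{4r}e^{-n/32}\le3p^{4r}e^{-8r\Lambda}\le\delta/8$.

\emph{Step 3: replacing $P$ by a set of covariates.} The rest of the argument is deterministic on $\cE$. Let $(P,t)$ satisfy \eqref{C1} and \eqref{C2}. We claim that some $B$ as in Step~2 satisfies
\begin{equation}\label{eq:omega}
\omega_j(B)\le\tfrac83\sqrt{\beta t_j}\qquad\text{for all }j .
\end{equation}
If $p<4r$, then $B=\{1,\dots,p\}$ and there is nothing to prove. Otherwise, let $U=\diag(\beta t)$, $\Sigma'=U^{-1/2}\Sigma U^{-1/2}$ and $X'=XU^{-1/2}$. Choose $B$ to maximize $\det\Sigma'_{BB}$ among sets of size $4r-1$. Fix $j\notin B$ and let $J=B\cup\{j\}$. By the Schur complement formula,
\[
\gamma:=\frac{\omega_j(B)^2}{\beta t_j}=\frac{\det\Sigma'_{JJ}}{\det\Sigma'_{BB}} .
\]
Each diagonal entry of $(\Sigma'_{JJ})^{-1}$ is a principal minor of order $4r-1$ divided by $\det\Sigma'_{JJ}$. By the choice of $B$, it is at most $1/\gamma$. Hence $\tr\{(\Sigma'_{JJ})^{-1}\}\le4r/\gamma$.

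Let $Y$ be the $n\times4r$ matrix formed by the columns of $X'$ in $J$, and let $\mu_1\ge\dots\ge\mu_{4r}$ be the eigenvalues of $Y^TY/n$. By (i), $Y^TY/n\succeq\Sigma'_{JJ}/4$, so
\[
\sum_i\mu_i^{-1}\le16r/\gamma .
\]
By \eqref{C1} and Ky Fan's maximum principle, $\tr(PYY^T)/n\le\mu_1+\dots+\mu_r$. Together with \eqref{C2}, this gives
\[
\sum_{i>r}\mu_i\le\tr\{Y^T(I_n-P)Y\}/n\le4r .
\]
The Cauchy--Schwarz inequality now yields
\[
(3r)^2\le\Bigl(\sum_{i>r}\mu_i\Bigr)\Bigl(\sum_{i>r}\mu_i^{-1}\Bigr)\le\frac{64r^2}{\gamma}.
\]
Thus $\gamma\le64/9$, which is \eqref{eq:omega}. Substituting it into \eqref{eq:fixedB} and using $\frac83\sqrt{128}\le32$ proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
Apply Lemma~\ref{lem:flat} with $\eta=1/(2048s)$, so that $\rank\Gamma_3\le r-1$. If $(P,t,E)$ is a certificate for $XD_0^{-1/2}$, then $(P,D_0t,D_0^{1/2}ED_0^{1/2})$ is a certificate for $X$. We may therefore assume that $D_0=I$.

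The claim concerns only the law of $X$. We may thus take $X=Z_1+Z_2+Z_3$, where the three matrices are independent and $Z_i$ has independent $N(0,\Gamma_i)$ rows. Let $P_0$ be an orthogonal projection of rank $r-1$, determined by $Z_3$, whose range contains the columns of $Z_3$. Put $m=n-r+1\ge n/2$, and write $I_n-P_0=OO^T$, where $O\in\R^{n\times m}$ has orthonormal columns and is determined by $Z_3$.

Given $Z_3$, the matrices $A=O^TZ_1$ and $B=O^TZ_2$ are independent, with independent $N(0,\Gamma_1)$ and $N(0,\Gamma_2)$ rows. Moreover, $O^TX=A+B$. Dropping the term $B^TB\succeq0$, we obtain
\begin{equation}\label{eq:M}
X^TX\succeq(A+B)^T(A+B)\succeq A^TA+A^TB+B^TA=:mM .
\end{equation}
The matrix $M$ has mean $\Gamma_1$. The entries of $A$ have variance at most $1$, and those of $B$ have variance at most $2\alpha$. Apply (F3) with $\tau=\eta/3$ to each entry of each of the three terms in $M$. With probability at least $1-6p^2\exp(-cn\eta^2/\alpha)$,
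\[
|(M-I)_{ij}|\le|(M-\Gamma_1)_{ij}|+\eta\le2\eta\qquad\text{for all }i,j .
\]
The entries of $A+B$ have variance at most $3\alpha$. By (F3) again, with probability at least $1-2pe^{-cn}$, every column of $A+B$ has squared norm at most $6\alpha m$. For $n\ge C\alpha s^2\Lambda$, these two events hold together with probability at least $1-\delta/4$.

On their intersection, set $t^0_j=1/4$ for all $j$ and $E^0=(m/n)(I-M)$. By \eqref{eq:M}, $\hS+E^0\succeq(m/n)I\succeq I/2$. We have shown that
\begin{equation}\label{eq:slack}
\begin{gathered}
\tr P_0=r-1,\qquad X_j^T(I_n-P_0)X_j/n\le6\alpha,\\
\hS+E^0-\diag(t^0)\succeq I/4,\qquad |E^0_{ij}|\le1/(1024s).
\end{gathered}
\end{equation}
Since $\beta t_j^0=8\alpha$ and $(t_i^0t_j^0)^{1/2}/(128s)=1/(512s)$, the triple $(P_0,t^0,E^0)$ is a certificate.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Since $r\le k$, the sample size condition of Proposition~\ref{prop:transfer} holds. Work on $\cE$, fix a certificate, and let $F=\{j:t_j>3\alpha D_{jj}\}$.

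Suppose that $F$ contains a set $J$ of size $h+1$. By Condition~\ref{con:main}, the inequality $v^T\Sigma v\le\alpha v^TDv$ holds on a subspace of codimension at most $h$. This subspace contains some $v\ne0$ supported on $J$. By Proposition~\ref{prop:transfer}(i),
\[
\|v\|_n^2\le\tfrac94\alpha\,v^TDv\le\tfrac34\|v\|_{t,2}^2 .
\]
On the other hand, $\|v\|_{t,1}^2\le s\|v\|_{t,2}^2$ because $|J|=s$, so \eqref{eq:RE} gives $\|v\|_n^2\ge\frac{127}{128}\|v\|_{t,2}^2$. This is a contradiction, and hence $|F|\le h$.

Now let $v$ satisfy $\|v\|_{t,1}\le4a$, where $a=\|v_S\|_{t,1}$. We may assume that $a>0$. There are two cases.

Suppose first that $\|v_{S\cap F}\|_{t,1}\ge a/2$. Then $\|v\|_{t,1}\le8\|v_{S\cap F}\|_{t,1}$ and $|S\cap F|\le s$. Lemma~\ref{lem:small} gives
\[
a\le2\sqrt{2s}\,\|v\|_n\le\sqrt{8k}\,\|v\|_n .
\]

Suppose instead that $\|v_{S\setminus F}\|_{t,1}\ge a/2$. Since $d=0$, we have $D\preceq\Sigma$. The definition of $F$, the Cauchy--Schwarz inequality and \eqref{eq:transfer} give
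\[
a\le2\sqrt{3\alpha k}\,(v^TDv)^{1/2}\le2\sqrt{3\alpha k}\,\|v\|_\Sigma
\le2\sqrt{3\alpha k}\,\max\Bigl\{4\|v\|_n,\ 128\sqrt{\beta\Lambda/n}\;a\Bigr\}.
\]
For $n\ge C\alpha^2k\Lambda$ with $C$ large, $256\sqrt{3\alpha k\beta\Lambda/n}<1$. The maximum must then be attained by its first term, and so $a\le\sqrt{192\alpha k}\,\|v\|_n$.
\end{proof}

The two main theorems share their last step, which holds for every positive definite $\Sigma$.

\begin{lemma}\label{lem:risk}
Let $K\ge1$ and $n\ge256r\Lambda+\beta K\Lambda$. Condition on a design in $\cE$ for which the chosen $(r,s,\beta)$-certificate has $K$-compatible weights. With $\lambda$ as in \eqref{eq:lambda}, and with conditional probability at least $1-3\delta/8$,
\[
\|\hth-\theta^*\|_\Sigma^2\le C\sigma^2(\beta K\Lambda+r)/n .
\]
\end{lemma}

\begin{proof}
Given $X$, the certificate is fixed and $\xi\sim N(0,\sigma^2I_n)$. By \eqref{C1}, the map $\xi\mapsto\|P\xi\|_2$ is $1$-Lipschitz, and $\EE\|P\xi\|_2^2=\sigma^2\tr P^2\le\sigma^2r$. Gaussian concentration gives
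\[
\rho^2\le\sigma^2(\sqrt r+\sqrt{2\Lambda})^2/n\le\sigma^2(2r+4\Lambda)/n
\]
with probability at least $1-e^{-\Lambda}\ge1-\delta/8$.

Since $(I_n-P)^2\preceq I_n-P$, constraint \eqref{C2} shows that the centered normal variable $\xi^T(I_n-P)X_j/n$ has variance at most $\sigma^2\beta t_j/n$. With probability at least $1-2pe^{-\Lambda}=1-\delta/4$, its absolute value is at most $\sigma\sqrt{2\beta t_j\Lambda/n}=\lambda\sqrt{t_j}/4$ for all $j$.

On these two events, Theorem~\ref{thm:det} shows that $v=\hth-\theta^*$ satisfies
\[
\|v\|_n^2+\lambda\|v\|_{t,1}\le\Delta:=1184\,\sigma^2(\beta K\Lambda+r)/n .
\]
By \eqref{eq:lambda}, $32^2\beta\Lambda/n=32\lambda^2/\sigma^2$. Hence \eqref{eq:transfer} gives $\|v\|_\Sigma^2\le\max\{16\Delta,\,32\Delta^2/\sigma^2\}$. The assumption on $n$ implies $\Delta\le1184\sigma^2$, so the maximum is at most $C\Delta$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:few}]
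For Theorem~\ref{thm:general}, we have $s=k$ and $r=h+2048kd+1$, and we set $K=2k$. For Theorem~\ref{thm:few}, we have $r=s=h+1\le k$, and we set $K=192\alpha k$. In each case, for a large enough constant, the assumed sample size meets the requirements of Propositions~\ref{prop:transfer} and~\ref{prop:exist} and of Lemma~\ref{lem:risk}. In the second case it also meets that of Proposition~\ref{prop:few}.

Thus, with probability at least $1-3\delta/8$, the event $\cE$ occurs and a certificate satisfying \eqref{eq:slack} exists. The weights of every certificate are then $K$-compatible. This follows from Lemma~\ref{lem:small} with $J=S$ in the first case, and from Proposition~\ref{prop:few} in the second. Lemma~\ref{lem:risk} now gives the stated bounds, with total failure probability at most $3\delta/4$.
\end{proof}

\section{Proofs for Section~\ref{sec:comp}}\label{sec:proofs4}

\begin{proof}[Proof of Proposition~\ref{prop:time}]
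The entrywise constraint in \eqref{C3} is equivalent to
\[
\begin{pmatrix}t_i&128sE_{ij}\\128sE_{ij}&t_j\end{pmatrix}\succeq0 .
\]
The certificates are therefore defined by polynomially many linear inequalities and linear matrix inequalities, and they admit a polynomial-time separation oracle. The ellipsoid method finds a point of a convex set in $\R^N$ with $O\{N^2\log(R_0/\tau)\}$ oracle calls, provided that the set contains a ball of radius $\tau$ and lies in a known ball of radius $R_0$ \citep{gls1988}. We run it in the variables
\[
P,\qquad \tilde t_j=t_j/\hS_{jj},\qquad \tilde E_{ij}=E_{ij}/(\hS_{ii}\hS_{jj})^{1/2},
\]
with the Euclidean and Frobenius norms. In these variables the feasible set does not change when the columns of $X$ are rescaled. We may therefore use the normalization $D_0=I$ from the proof of Proposition~\ref{prop:exist}.

The diagonal of \eqref{C3} gives $t_j\le\hS_{jj}+t_j/128$. Hence $\tilde t_j\le2$ and $|\tilde E_{ij}|\le1$, and we can take $R_0=\sqrt n+3p$.

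For the inner ball, let $\zeta=\max\{1,\max_j\hS_{jj}\}$ in this normalization. Proposition~\ref{prop:transfer}(i) and the lower bound on $D_0$ in Lemma~\ref{lem:flat} give
\[
\zeta\le\frac94\cdot\frac{2\chi}{\eta}\le10^4s\chi .
\]
Put $\tau=1/(10^4ns\zeta)$. Consider the ball of radius $\tau$ around the point that corresponds to $((1-2\tau)P_0+\tau I_n,\,t^0,\,E^0)$. Every point of this ball satisfies
\[
0\preceq P\preceq I_n,\qquad \|P-P_0\|_{\mathrm{op}}\le2\tau,\qquad
\max_j|t_j-t_j^0|\le\tau\zeta,\qquad \|E-E^0\|_F\le\tau\zeta .
\]
Since $\tau\zeta\le10^{-4}/s$, the bounds \eqref{eq:slack} imply that $t_j>0$ and
\begin{gather*}
\tr P\le r-1+2n\tau\le r,\\
X_j^T(I_n-P)X_j/n\le6\alpha+2\tau\zeta\le32\alpha(\tfrac14-\tau\zeta)\le\beta t_j,\\
\hS+E-\diag(t)\succeq(\tfrac14-2\tau\zeta)I\succeq0,\\
|E_{ij}|\le\frac1{1024s}+\tau\zeta\le\frac{1/4-\tau\zeta}{128s}\le\frac{\sqrt{t_it_j}}{128s}.
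\end{gather*}
The whole ball is thus feasible. Since $s\le n$, we have $\log(R_0/\tau)=O\{\log(np\chi)\}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $z\in\R^{p+1}$ denote one observation. Put $\gamma=b/(1-b)\ge\ell$ and $\sigma^2=(1+\gamma/\ell)^{-1}\le1/2$. For each $j$, run the algorithm on the first $n$ observations, with response $z_j$ and the other coordinates $z_{-j}$ as covariates. Compute the mean squared residual of each fit on $C\Lambda$ further observations. Declare that a spike is present if one of these $p+1$ averages is below $3/4$.

Under $N(0,I)$, the residual of every fixed linear predictor is centered normal with variance at least $1$. By (F3) and a union bound, the test errs with probability at most $\delta$.

Under the alternative, the precision matrix is $I+\gamma ww^T$. Fix $j$ in the support of $w$. The regression of $z_j$ on $z_{-j}$ has $\ell-1$ nonzero coefficients and noise variance $\sigma^2$. The covariates have covariance $I-bw_{-j}w_{-j}^T$, whose eigenvalues all equal $1$ except for one. Let $\Pi$ be the coordinate projection onto the support of $w_{-j}$. Then
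\[
I-bw_{-j}w_{-j}^T=(I-b\Pi)+b(\Pi-w_{-j}w_{-j}^T).
\]
The first term is positive and diagonal. The second is positive semi-definite, because $\|w_{-j}\|_2\le1$, and has rank less than $\ell$. The guarantee of the algorithm therefore applies. With probability at least $1-\delta$, the $j$th fit has residual variance at most $1.1\sigma^2\le0.55$. By (F3), its validation average is then below $3/4$ except with probability $\delta$.
\end{proof}

\end{document}
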